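# When Informational Herding Is Due to Impatience

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two states of the world, a patient planner avoids incorrect herds in exactly the cases where selfish individuals do. We show that this fails with three. For finitely many states and actions, with one best action in each state, there is a critical discount factor above which a planner who dictates decision rules reaches a correct herd almost surely from every prior. It is less than one if and only if *escapability* holds, a condition known to be necessary but not sufficient for selfish learning. When every action is best in some state, we give a formula for it.

We then ask whether taxes and subsidies can do as well. When states and best actions correspond one to one and the signal distributions are linearly independent, we give a test that decides, for generic payoffs, whether a patient planner confined to transfers learns. In a three-state example, optimal rules yield a correct herd almost surely at every discount factor in $[2/3,1)$. Yet no transfers based on current and past actions do so from any full-support prior.

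> Eliminate all other factors, and the one which remains must be the truth.
>
> — Arthur Conan Doyle, *The Sign of Four*

## 1. INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), privately informed individuals act in turn, and may all end up copying a mistake. Smith and Sørensen (1996), henceforth SS, view this society as one experimenter who chooses decision rules and observes the resulting actions. They can then ask what happens when the experimenter cares about the future.

Their answer, for two states, is that patience makes incorrect herds rare but never decides whether they occur. With unbounded private beliefs, learning is complete at every discount factor. With bounded beliefs, it is complete at none. SS accordingly blame incomplete learning on the coarseness of the observed actions, and not on impatience. They also decentralize the experimenter's threshold rules by taxing and subsidizing actions.

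**A First Question.** Is impatience ever to blame? With two states, evidence against one is evidence for the other. With three, a signal can all but refute the prevailing view and say little about what should replace it. Its recipient may know that the herd is wrong and still do best by following it. If he broke ranks, however, his successors could find out what is right.

For selfish individuals, the many-state model is studied by Arieli and Mueller-Frank (2021) and by Kartik, Lee, Liu, and Rappoport (2024), henceforth KLLR. The latter show that a condition called excludability suffices for learning. Closest to us, Chen (2026) introduces the weaker *escapability*: whenever an action is wrong, signals can supply arbitrarily strong evidence that it is wrong. Chen proves this necessary for selfish learning, and observes that it is not sufficient, for the reason just given.

We prove that *escapability is necessary and sufficient for learning by a sufficiently patient experimenter*. Above a critical discount factor, incorrect herds then have probability exactly zero. Easley and Kiefer (1988) obtain complete learning for patient experimenters from strict convexity of the value function, but SS note that the herding model need not have this property. Our argument instead compares the cost and the benefit of one dissent. Both are proportional to the chance of the signal that prompts it, so the rarity of that signal is no obstacle.

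**A Second Question.** Can transfers buy this dissent? A subsidy attracts those who lose least by switching. With two states, these are the people who most doubt the herd. With three, they may be the people who most trust it. We identify when this happens, and give an economy in which it defeats every scheme of transfers, however large.

Earlier work on transfers concerns two states. Smith, Sørensen, and Tian (2021) implement the optimum with payments that depend on a successor's action. Brandl, Huang, and Jain (2026) study signals with regular tails, for which herds are correct but may be slow to form. They show that action subsidies with an unlimited budget can make the expected number of mistakes finite. In our example, such subsidies cannot even make the number of mistakes almost surely finite.

**Overview.** Section 2 sets out the model. Section 3 defines escapability and determines when correct herds are feasible at all. Section 4 answers the two questions. The longer proofs are in the appendix.

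## 2. THE MODEL

**Information.** The state $\theta$ lies in a finite set $\Theta$. The prior $\pi_0$ need not have full support. Individuals $n=1,2,\dots$ receive conditionally i.i.d. signals, whose laws $\mu^\theta$ are mutually absolutely continuous. As in SS, we identify a signal with the belief $\sigma\in\Delta(\Theta)$ that it induces from a uniform prior. Thus $\mu^\theta(d\sigma)=\sigma(\theta)\mu(d\sigma)$, where $\mu=\sum_\theta\mu^\theta$. Let $\Sigma$ be the set of strictly positive vectors in the support of $\mu$. It has full measure.

For vectors indexed by $\Theta$, we write $mm'$ for the coordinatewise product, $|m|$ for the $\ell^1$ norm, and $m(B)=\sum_{\theta\in B}m(\theta)$. We put $[m]=m/|m|$. A public belief $\pi$ and a signal $\sigma$ then give the posterior $[\pi\sigma]$.

**Payoffs.** Each individual sees all earlier actions and chooses from a finite set $A$. We measure payoffs as losses $L(a,\theta)\ge0$. Each state has exactly one *correct* action $\alpha(\theta)$, with zero loss, and $\alpha$ is not constant. Let $\Theta_a=\alpha^{-1}(a)$, and let $c$ and $C$ be the least and greatest positive losses. Put
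$$L_a(m)=\sum_\theta m(\theta)L(a,\theta),\qquad \underline L=\min_a L_a .$$
In a *guessing problem*, $A=\Theta$ and $\alpha(\theta)=\theta$. The losses from wrong guesses are arbitrary positive numbers.

**Two Planners.** A *rule* is a measurable map $x:\Sigma\to\Delta(A)$. The chances of action $a$ in the various states form the vector $\psi_a=\int x_a(\sigma)\,\sigma\,d\mu$, which is either zero or strictly positive. A *strategy* assigns a rule to each finite action history. The public belief after $n$ actions is $\pi_n$. For $\delta\in[0,1)$, two planners seek to minimize
$$(1-\delta)\,E\sum_{n\ge1}\delta^{n-1}L(a_n,\theta).$$

The experimenter $\mathcal{EX}$ may use any rule. The social planner $\mathcal{SP}$ must work through selfish individuals. At belief $\pi$ he posts transfers $t\in\mathbb R^A$, and almost every signal $\sigma$ must be assigned to minimizers of $L_a([\pi\sigma])-t_a$. He may vary the transfers with the history, and break ties as he likes.

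Their minimal losses are $V_\delta(\pi)$ and $W_\delta(\pi)$ respectively. Since $\mathcal{SP}$ can impose any one action, $V_\delta\le W_\delta\le\underline L$. We extend both values to nonnegative vectors by homogeneity of degree one. A strategy is *optimal* if it attains the value after every history of positive probability. Such strategies exist (Lemma A.1), and at $\delta=0$ they describe selfish behavior.

A *correct herd* occurs if $a_n=\alpha(\theta)$ for all large $n$. A planner **learns** at $\delta$ if, from every prior, every optimal strategy yields a correct herd almost surely. When an action $a$ is under discussion, we call any other action a *dissent*.

The next result does the work of the overturning principle in SS.

**Lemma 1 (Mistakes)** *Let $U$ be the value of either planner at $\delta$.*

*(a) Under an optimal strategy from $\pi$, the chance that anyone ever takes an incorrect action is at most $|A|\,\underline L(\pi)/((1-\delta)c)$.*

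*(b) The planner learns if $\limsup_{\pi'\to\pi}U(\pi')<\underline L(\pi)$ whenever $\underline L(\pi)>0$. The upper limit here allows $\pi'=\pi$.*

*Proof:* Fix $a$. Let $m_n(\theta)$ be the probability that the state is $\theta$ and the first $n$ actions all equal $a$. Put $d_n=m_{n-1}-m_n$. Optimality and $L_a\ge U\ge0$ give
$$U(m_{n-1})\ \ge\ (1-\delta)\big(c\,d_n(\Theta_a)+L_a(m_n)\big)+\delta U(m_n)\ \ge\ (1-\delta)c\,d_n(\Theta_a)+U(m_n).$$
Hence $(1-\delta)c\sum_n d_n(\Theta_a)\le U(\pi)\le\underline L(\pi)$. Summing over $a$ proves (a).

For (b), the martingale $\pi_n$ converges to the belief $\pi_\infty$ given the whole action sequence. Conditional on that sequence, each individual's expected loss is at least $\underline L(\pi_\infty)$. So, almost surely,
$$U(\pi_n)\ge E[\underline L(\pi_\infty)\mid a_1,\dots,a_n]\longrightarrow\underline L(\pi_\infty).$$
The hypothesis forces $\underline L(\pi_\infty)=0$, and thus $E\underline L(\pi_n)\to0$. By (a), the chance of any mistake after date $n$ tends to zero. $\square$

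## 3. ESCAPABILITY

Following KLLR, state $\theta$ is *distinguishable* from a set $B$ of other states if $\inf_{\sigma\in\Sigma}\sigma(B)/\sigma(\theta)=0$. In our finite model, Chen's two conditions read as follows.

- *Escapability:* each $\theta$ is distinguishable from $\Theta_a$, for every $a\ne\alpha(\theta)$.
- *Pairwise escapability:* each $\theta$ is distinguishable from $\{\theta'\}$ whenever $\alpha(\theta')\ne\alpha(\theta)$.

They coincide in guessing problems. With two states, both are the unbounded beliefs of Smith and Sørensen (2000). Table 1 places our results beside the selfish benchmark.

| Who chooses the rules | Condition for almost surely correct herds |
|---|---|
| Selfish individuals | Excludability suffices (KLLR); escapability is necessary (Chen) |
| Patient $\mathcal{SP}$ | Escapability and $\Gamma>0$, in generic guessing problems with linearly independent signal laws (Propositions 2 and 4) |
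| Patient $\mathcal{EX}$ | Exactly escapability (Proposition 2) |
| Anyone, regardless of cost | Exactly pairwise escapability (Proposition 1) |

Table 1: **Comparison.** The number $\Gamma$ is defined in section 4.3.

We shall use one observation repeatedly. Consider an action sequence that is eventually constant, and let $p_n^\theta$ be the successive chances of departing from it in state $\theta$. The sequence has positive probability in state $\theta$ exactly when all $p_n^\theta<1$ and $\sum_n p_n^\theta<\infty$. The first requirement does not depend on the state.

**Proposition 1 (Feasibility)** *Some strategy yields a correct herd almost surely in every state if and only if pairwise escapability holds.*

The necessity argument is essentially Chen's. The construction adapts an idea from the finite-memory tests of Cover (1969).

*Proof:* Suppose that $\sigma(\theta)\le K\sigma(\theta')$ on $\Sigma$, with $\alpha(\theta)\ne\alpha(\theta')$. Only countably many sequences end in a herd on $\alpha(\theta')$. If such a herd is certain in state $\theta'$, one of them has positive probability there. Since $p_n^\theta\le Kp_n^{\theta'}$, it also has positive probability in state $\theta$, where it is incorrect.

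Conversely, assume pairwise escapability. For each $\theta$ there are signal events $E_1,E_2,\dots$ with
$$\sum_j\mu^\theta(E_j)\le\tfrac12,\qquad \sum_j\mu^{\theta'}(E_j)=\infty\ \text{ whenever }\alpha(\theta')\ne\alpha(\theta).$$
To build them, cycle through these states $\theta'$. At step $k\ge1$, choose a non-null event $E$ with $\mu^\theta(E)\le2^{-k-2}\mu^{\theta'}(E)$, and list it $\lceil1/\mu^{\theta'}(E)\rceil$ times.

In a *$\theta$-phase*, the $j$th individual takes $\alpha(\theta)$ unless his signal lies in $E_j$, in which case he dissents. A dissent starts the phase of the next state, in cyclic order. A phase with an incorrect action almost surely ends. Each phase of the true state lasts forever with chance at least $1/2$. So almost surely some phase lasts forever, and its action is correct. $\square$

## 4. PATIENCE

### 4.1 When Patience Suffices

Using two actions, $\mathcal{EX}$ can ask an individual whether his signal lies in a given set. Under escapability, states with different correct actions have different signal laws. By the law of large numbers, a long enough list of such questions then permits a decision with arbitrarily small expected loss in every state. Let $N$ questions suffice for an expected loss of at most $c/2$.

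**Proposition 2 (Patient Learning)**

- *There is $\delta^*\in[0,1]$ such that $\mathcal{EX}$ learns at every $\delta>\delta^*$ and at no $\delta<\delta^*$.*
- *If escapability holds, then $\delta^*\le1-\dfrac{c}{2C(N+1)}<1$.*
- *If it fails, then $\delta^*=1$. Indeed, for each $\delta<1$ there is a nonempty open set of full-support priors from which every optimal strategy of either planner yields an incorrect herd with positive probability.*

*Proof:* Call $\pi$ a *trap* if $V_\delta(\pi)=\underline L(\pi)>0$. From a trap, it is optimal to impose forever an action that may be wrong. If there are no traps, $\mathcal{EX}$ learns, by Lemma 1(b) and the continuity of $V_\delta$. Since $V_\delta$ is nonincreasing in $\delta$ (Lemma A.1), the set of traps shrinks as $\delta$ rises. This proves the first assertion.

Assume escapability, and let $\underline L(\pi)=L_a(\pi)>0$. Some state outside $\Theta_a$ has positive weight, and is distinguishable from $\Theta_a$. So for any $\eta>0$ there is a non-null signal event $E$ given which $\Theta_a$ has probability below $\eta$.

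Let the first individual dissent exactly on $E$. If he takes $a$, impose $a$ forever. If he dissents, ask the $N$ questions and then impose the resulting decision. Off $E$, this strategy agrees with imposing $a$. Given $E$, it loses at most $(1-\delta)(N+1)C+c/2$, whereas imposing $a$ loses at least $(1-\eta)c$. Thus $\pi$ is not a trap if $(1-\delta)(N+1)C<c/2$.

Finally, suppose that $\sigma(\theta)\le K\sigma(\Theta_a)$ on $\Sigma$ for some $\theta\notin\Theta_a$. Take a full-support prior close enough to the uniform distribution on $\Theta_a$. By Lemma 1(a), the chance of any mistake is below the prior weight of each state in $\Theta_a$. So the sequence $a,a,\dots$ has positive probability in each of these states. Along it, $p_n^\theta\le K\sum_{\theta'\in\Theta_a}p_n^{\theta'}$ is therefore summable. The sequence thus has positive probability in state $\theta$ too. $\square$

Whether patience suffices therefore depends on payoffs only through the correct actions $\alpha$. Also, by Propositions 1 and 2, *in a guessing problem, a sufficiently patient experimenter secures a correct herd whenever any strategy can.*

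### 4.2 The Critical Discount Factor

Assume escapability from now on. Fix an action $a$ with $\Theta_a\neq\emptyset$, and a belief $\nu\in\Delta(\Theta\setminus\Theta_a)$ about how $a$ might be wrong. The strength of a signal against $a$ is
$$\ell(\sigma)=\frac{|\nu\sigma|}{\sigma(\Theta_a)}.$$
The beliefs left by overwhelming evidence against $a$ form the set
$$R_a(\nu)=\bigcap_{K>0}\operatorname{cl}\{[\nu\sigma]:\sigma\in\Sigma,\ \ell(\sigma)\ge K\}.$$
It is compact, and nonempty by escapability. Define the *dissent index* of such a belief $\rho$ by
$$I_a(\rho)=\inf\Big\{\delta\in[0,1):\ (1-\delta)\min_{b\ne a}L_b(\rho)+\delta V_\delta(\rho)<L_a(\rho)\Big\}.$$
The left side of the inequality is nonincreasing in $\delta$ and vanishes as $\delta\uparrow1$. So the index is the patience needed to justify one dissent that makes $\rho$ public.

**Proposition 3 (The Threshold)** *Assume escapability, and that every action is correct in some state. Then*
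$$\delta^*=\max_{a\in A}\ \sup_{\nu\in\Delta(\Theta\setminus\Theta_a)}\ \inf_{\rho\in R_a(\nu)}I_a(\rho).$$

The right side uses the value only at beliefs that exclude $\Theta_a$. With three states, the threshold is therefore determined by the two-state problem of SS. The main task in the proof is to show that $\mathcal{EX}$ cannot profit by first steering $\nu$ to a place where dissent is cheaper.

**An Example.** Consider the guessing problem with $\Theta=\{-1,0,1\}$ and $L(a,\theta)=|a-\theta|^3$. A signal is a kind $k\in\{1,2,3,4\}$ together with a number $z\in(0,1)$. Table 2 gives the densities.

| Kind | $\theta=-1$ | $\theta=0$ | $\theta=1$ |
|---|---|---|---|
| 1 | $1$ | $2z$ | $2$ |
| 2 | $2$ | $2z$ | $1$ |
| 3 | $2z$ | $49$ | $96$ |
| 4 | $96$ | $49$ | $2z$ |

Table 2: **Signal densities**, multiplied by 100.

Letting $z\downarrow0$ shows that escapability holds. For $a=\pm1$ all indices vanish, since action $0$ beats $a$ in both other states.

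For $a=0$, only kinds 1 and 2 can be overwhelming. So $R_0(\nu)$ consists of the beliefs on $\{-1,1\}$ obtained by doubling or halving the odds in $\nu$. At these beliefs $L_0=1$. At one of them at least, $\min(L_{-1},L_1)\le8/3$, with equality at both if $\nu$ is uniform. Also $0\le V_\delta\le0.11$ there, as one sees by always mapping the four kinds to the actions $0,0,1,-1$. Proposition 3 gives
$$0.625=\tfrac58\ \le\ \delta^*\ \le\ \tfrac{500}{767}<0.652 .$$

### 4.3 The Limits of Transfers

Consider a guessing problem, and a herd on $a$. A subsidy for $b$ above $L(b,a)$ would attract even those who are sure that $a$ is correct. At that ceiling, an individual with posterior $\rho$ gains from switching
$$g_{ab}(\rho)=L_a(\rho)-L_b(\rho)+L(b,a)\,|\rho| .$$
The factor $|\rho|$ makes $g_{ab}$ linear on nonnegative vectors. Put
$$\Gamma=\min_a\Gamma_a,\qquad \Gamma_a=\inf_{\nu\in\Delta(\Theta\setminus\{a\})}\ \max_{\rho\in R_a(\nu)}\ \max_{b\ne a}\ g_{ab}(\rho).$$

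**Proposition 4 (Optimal Transfers)** *Consider a guessing problem satisfying escapability.*

- *If $\Gamma<0$, then $\mathcal{SP}$ learns at no $\delta<1$.*
- *If $\Gamma>0$ and the laws $\mu^\theta$ are linearly independent, then $\mathcal{SP}$ learns at all $\delta$ close enough to one.*
- *For given signals, $\Gamma\ne0$ on an open set of losses of full Lebesgue measure.*

We can now say for which signals the two-state lessons survive.

**Corollary** *Fix signals under which each state is distinguishable from each other state, and let the losses range over guessing problems.*

- *If every $R_a(\nu)$ contains a point mass, then $\delta^*=0$ and $\Gamma>0$ for all losses.*
- *Otherwise, for every $\bar\delta<1$ there are losses with $\bar\delta<\delta^*<1$ and $\Gamma<0$.*

*Proof:* At a point mass on $b$, we have $I_a=0$ and $g_{ab}\ge2c$. If instead some $R_a(\nu)$ contains no point mass, compactness gives $\eta>0$ with $\rho(\theta)\le1-\eta$ for all $\rho\in R_a(\nu)$ and all $\theta$. Let a wrong guess cost $1$ if the guess or the state is $a$, and $M$ otherwise. On $R_a(\nu)$ we then have $L_a=1$ and $L_b\ge M\eta$ for $b\neq a$. So $\delta^*\ge1-1/(M\eta)$ and $\Gamma\le2-M\eta$. Take $M$ large. $\square$

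The first case includes two states, and normal signals with distinct means and a common variance. Our example falls in the second. There, let $\nu$ be uniform. Someone with overwhelming evidence against state $0$ needs a subsidy of about $5/3$ to leave action $0$, while someone sure of state $0$ needs only $1$. Hence $\Gamma\le-2/3$.

In this example the failure extends to all full-support priors and all transfers, optimal or not.

**Proposition 5 (No Transfers Suffice)** *In the example, take any full-support prior and any strategy available to $\mathcal{SP}$. If a herd on action $0$ has positive probability in state $0$, it has positive probability in both other states. So no such strategy yields a correct herd almost surely, although $\mathcal{EX}$ learns at every $\delta\in[2/3,1)$.*

**Payments That Look Ahead.** It matters that transfers depend only on current and past actions, as in SS. Take a guessing problem with $\delta>\delta^*$ and an optimal strategy of $\mathcal{EX}$. The limit action $a_\infty$ then equals the state almost surely. In the manner of Groves (1973), charge individual $n$ the amount $\sum_{k\ge1}\delta^kL(a_{n+k},a_\infty)$, and prohibit any action that his rule uses with probability zero. He now shares the objective of $\mathcal{EX}$. A profitable change in his rule would improve on an optimal strategy, so obedience is an equilibrium. In the example, then, payments that depend on successors achieve what no other action-based payments can.

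## 5. CONCLUSION

In guessing problems, incorrect herds have two possible sources. If some state cannot be distinguished from another, no strategy secures a correct herd, and the diagnosis of SS stands. If every state can be distinguished from every other, any incorrect herds are due to impatience, and vanish at a discount factor short of one. With two states this second source is absent, because refuting one action always recommends the other. That is also why taxes and subsidies reach the right dissenters there.

Our thresholds concern learning from all priors. Below $\delta^*<1$ we exhibit a prior from which learning fails, and in general it need not have full support. Chen (2026) shows that even selfish learning can depend on which full-support prior is chosen. We do not characterize that dependence for the planners. Nor do we settle the boundary cases $\delta=\delta^*$ and $\Gamma=0$.

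## A. APPENDIX

### A.1 Preliminaries

For either planner's value $U$, write $Q_a=(1-\delta)L_a+\delta U$. Note that $Q_a\le L_a$.

**Lemma A.1 (Values)** *Both planners have optimal strategies, and $U(m)=\min\sum_aQ_a(m\psi_a)$, where the minimum is over the rules available at $m$. The function $V_\delta$ is concave and Lipschitz, and is nonincreasing in $\delta$.*

*Proof:* The set of arrays $(\psi_a)_{a\in A}$ is compact, since the rules are weak\* compact in $L^\infty(\mu)^A$. An array is available to $\mathcal{SP}$ at $m$ exactly when, for some $t$,
$$\sum_a\big(L_a(m\psi_a)-t_a|m\psi_a|\big)=\int\min_a\big(L_a(m\sigma)-t_a|m\sigma|\big)\,d\mu .$$
We may take $t\in[-2C,0]^A$, so this condition is closed in $(m,\psi)$. Either planner's strategies therefore form a compact set of history-indexed arrays, on which the discounted loss is continuous. For $\delta>0$, a minimizer is optimal after every history of positive probability. For $\delta=0$, myopic play is optimal. The Bellman equation follows by separating the first period.

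The function $V_\delta$ is a minimum of linear functions with coefficients in $[0,C]$, and so is concave and Lipschitz. Let $T_\delta$ be the Bellman operator of $\mathcal{EX}$. If $\delta'>\delta$, then $V_\delta\le\underline L$ implies $T_{\delta'}V_\delta\le T_\delta V_\delta=V_\delta$. Iterating the monotone contraction $T_{\delta'}$ gives $V_{\delta'}\le V_\delta$, as in Claim A.3 of SS. $\square$

The next two lemmas construct priors from which a planner never experiments. Fix $a$ with $\Theta_a\ne\emptyset$, and $\nu\in\Delta(\Theta\setminus\Theta_a)$. For $\varepsilon>0$ and $0<r\le1/2$, put
$$m^\varepsilon=\mathbf 1_{\Theta_a}+\varepsilon\nu,\qquad \mathcal B(\varepsilon,r)=\{m:(1-r)m^\varepsilon\le m\le m^\varepsilon\}.$$
For $m$ in this box and $\sigma\in\Sigma$, write $m\sigma=y+w$, with $y$ supported on $\Theta_a$ and $w$ off it. Then
$$\tfrac12\varepsilon\ell(\sigma)\le|w|/|y|\le2\varepsilon\ell(\sigma).\tag{A-1}$$

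**Lemma A.2 (Strong Signals)** *Let $H$ be continuous, homogeneous of degree one, and positive on $R_a(\nu)$. There are $K,\gamma,r>0$ such that $H(w)\ge\gamma|w|$ whenever $\varepsilon>0$, $m\in\mathcal B(\varepsilon,r)$, and $\ell(\sigma)\ge K$.*

*Proof:* Otherwise, take violations along a sequence with $K\to\infty$ and $\gamma,r\to0$. Since $(1-r)\varepsilon\nu\sigma\le w\le\varepsilon\nu\sigma$, the beliefs $[w]$ have a limit point in $R_a(\nu)$. At that point $H\le0$, a contradiction. $\square$

**Lemma A.3 (No Steering)** *Fix a planner and $\delta$. Suppose there are $r,\beta>0$ such that, for all small $\varepsilon$, every rule available at any $m\in\mathcal B(\varepsilon,r)$ satisfies*
$$\sum_{b\ne a}(Q_b-L_a)(m\psi_b)\ \ge\ \beta\,|m-m\psi_a| .\tag{A-2}$$
*Then for small $\varepsilon$, every optimal strategy from $[m^\varepsilon]$ has everyone take $a$ almost surely.*

*Proof:* Follow an optimal strategy along $a,a,\dots$. Define $m_n$ and $d_n$ as in Lemma 1, scaled so that $m_0=m^\varepsilon$. The gain over imposing $a$ is $G_n=L_a(m_n)-U(m_n)\in[0,C\varepsilon]$. While $m_{n-1}$ lies in the box, the Bellman equation and (A-2) give
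$$G_{n-1}+\beta|d_n|\le\delta G_n .$$
Let $T\le\infty$ be the first $n$ with $m_n$ outside the box. Iterating,
$$\beta|d_n|\le\delta^{k-n+1}C\varepsilon\qquad\text{for finite }k\text{ with }1\le n\le k\le T .$$
If $T=\infty$, then every $d_n$ vanishes, as required.

Suppose that $T<\infty$. For $n\le T$ and $\theta$ in the support of $m^\varepsilon$, the chance of dissent is $p_n^\theta=d_n(\theta)/m_{n-1}(\theta)$. Taking $k=T$, we find a constant $K'$, independent of small $\varepsilon$, such that
$$p_n^\theta\le K'\delta^{T-n+1}\ \text{ for all these }\theta,\qquad p_n^\theta\le K'\varepsilon\ \text{ for }\theta\in\Theta_a .$$
By mutual absolute continuity, the second bound implies $p_n^\theta\le\omega(\varepsilon)$ in every state, where $\omega(\varepsilon)\to0$ and $\omega$ does not depend on the rule. So
$$\sum_{n\le T}p_n^\theta\le\sum_{j\ge1}\min\{K'\delta^j,\omega(\varepsilon)\}.$$
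By dominated convergence, this is below $r$ for small $\varepsilon$. But then $m_T\ge(1-r)m^\varepsilon$, contrary to the definition of $T$. $\square$

### A.2 Proof of Proposition 3

Let $\hat\delta$ be the right side of the formula, and write $Q_b^\delta=(1-\delta)L_b+\delta V_\delta$. The proposition follows from Claims A.1 and A.3.

**Claim A.1 (Above the Threshold)** *If $\delta>\hat\delta$, there are no traps.*

*Proof:* Let $\underline L(\pi)=L_a(\pi)>0$, and let $\nu$ be $\pi$ conditioned on $\Theta\setminus\Theta_a$. There are $\rho\in R_a(\nu)$ and $b\ne a$ with $Q_b^\delta(\rho)<L_a(\rho)$. Now $\rho$ is a limit of posteriors $[\pi\sigma]$ with $\sigma\in\Sigma$. So for a small ball $E$ about a suitable signal, $d=\pi\int_E\sigma\,d\mu$ satisfies $Q^\delta_b(d)<L_a(d)$. Choosing $b$ on $E$ and $a$ elsewhere gives
$$V_\delta(\pi)\le Q_b^\delta(d)+L_a(\pi-d)<L_a(\pi).\qquad\square$$

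**Claim A.2 (No Ties)** *If $\delta>0$, $a\ne b$, and $V_\delta(m)=L_a(m)=L_b(m)$, then $L_a(m)=0$.*

*Proof:* A question about the signal splits $m$ as $m'+m''$. Its answers can be coded by $a$ and $b$ in either order. Averaging the two Bellman inequalities,
$$V_\delta(m)\le(1-\delta)V_\delta(m)+\delta\big(V_\delta(m')+V_\delta(m'')\big).$$
Thus $V_\delta(m)\le V_\delta(m')+V_\delta(m'')$. Since $L_a$ and $L_b$ are linear and dominate $V_\delta$, both $m'$ and $m''$ inherit the hypothesis. By induction, $a$ remains a best action after any finite list of questions. But enough questions make the expected loss of a best action arbitrarily small. Hence $L_a(m)=0$. $\square$

**Claim A.3 (Below the Threshold)** *If $\delta<\hat\delta$, then $\mathcal{EX}$ does not learn.*

*Proof:* Choose $\delta'\in(\delta,\hat\delta)$, and then $a$ and $\nu$ with $I_a>\delta'$ on $R_a(\nu)$. For $\rho\in R_a(\nu)$ and $b\ne a$,
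$$Q_b^\delta(\rho)\ \ge\ Q_b^{\delta'}(\rho)+(\delta'-\delta)\big(L_b(\rho)-V_{\delta'}(\rho)\big)\ \ge\ L_a(\rho).$$
Equality throughout would give $V_{\delta'}(\rho)=L_b(\rho)=L_a(\rho)\ge c$, which Claim A.2 excludes. So $H=\min_{b\ne a}(Q_b^\delta-L_a)$ is positive on $R_a(\nu)$. Take $K,\gamma,r$ from Lemma A.2.

As $H$ is concave and homogeneous, it is superadditive. For $m\in\mathcal B(\varepsilon,r)$, therefore,
$$H(m\sigma)\ge(1-\delta)c|y|+H(w).$$
If $\ell(\sigma)\ge K$, then $H(w)\ge\gamma|w|$. Otherwise $H(w)\ge-C|w|$, and $|w|\le2\varepsilon K|y|$ by (A-1). For small $\varepsilon$, both cases yield $H(m\sigma)\ge\beta|m\sigma|$ with $\beta=\min\{\gamma,(1-\delta)c/2\}$. By Jensen's inequality, any rule satisfies
$$H(m\psi_b)\ge\int x_b(\sigma)H(m\sigma)\,d\mu\ge\beta|m\psi_b| .$$
Summing over $b\ne a$ gives (A-2). By Lemma A.3, everyone takes $a$ from the prior $[m^\varepsilon]$, at which $a$ may be wrong. $\square$

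### A.3 Proof of Proposition 4

An individual with posterior $\rho$ weakly prefers $b$ to $a$ exactly when
$$g_{ab}(\rho)\ge L(b,a)-t_b+t_a.\tag{A-3}$$
The linear function $g_{ab}$ has coefficient zero on state $a$, and its other coefficients lie in $[-C,2C]$.

**Claim A.4 (Failure)** *If $\Gamma<0$, then $\mathcal{SP}$ learns at no $\delta<1$.*

*Proof:* Choose $a$ and $\nu$ such that $H=-\max_{b\ne a}g_{ab}$ is positive on $R_a(\nu)$. Take $K,\gamma,r$ from Lemma A.2, raising $K$ so that $K>\max\{2,16C/\gamma\}$. Let $\varepsilon\le2/K$ and $m\in\mathcal B(\varepsilon,r)$.

Call a signal *ordinary* if $\ell\le2$, and *strong* if $\ell\ge K$. Since $\int\ell\,d\mu^a=1$, ordinary signals have chance at least $1/2$ in state $a$. By (A-1), the posterior weight off $a$ is at most $4\varepsilon$ after an ordinary signal, and at least $\varepsilon K/4$ after a strong one. So for every $b\ne a$, every strong $\sigma$, and every ordinary $\sigma'$,
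$$g_{ab}([m\sigma])\le-\gamma\varepsilon K/4<-4C\varepsilon\le g_{ab}([m\sigma']).$$

Take any rule available at $m$, and put $d=m-m\psi_a$. Suppose that some strong signal weakly prefers a dissent. Then all ordinary signals strictly prefer that dissent to $a$, by (A-3). Thus $d(a)\ge1/4$, while $|d|-d(a)\le\varepsilon$. If instead no strong signal does, almost all dissenters have $\ell<K$, and (A-1) applies. In either case,
$$|d|-d(a)\le2\varepsilon K\,d(a).$$
The left side of (A-2) is at least $(1-\delta)c\,d(a)-C(|d|-d(a))$. For small $\varepsilon$, this is at least $(1-\delta)c|d|/2$. Now apply Lemma A.3. $\square$

**Claim A.5 (Small Losses)** *If the $\mu^\theta$ are linearly independent, then $\sup_\pi W_\delta(\pi)\to0$ as $\delta\uparrow1$.*

*Proof:* Independence gives $\kappa>0$ with $\int|v\cdot\sigma|\,d\mu\ge2\kappa|v|$ for all $v\in\mathbb R^\Theta$. Fix $\eta>0$, and suppose that $\underline L(\pi)\ge\eta$. Then a most likely state $i$ and some other state $j$ each have weight at least $\eta'=\eta/(C|\Theta|)$. Put
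$$D=L(i,\cdot)-L(j,\cdot),\qquad \bar D=\pi\cdot D,\qquad v(\theta)=\pi(\theta)(D(\theta)-\bar D).$$
The entries of $v$ sum to zero. Also $|v|\ge2c\eta'$, since $D(j)-D(i)\ge2c$.

Set $t_i-t_j=\bar D$, and tax all other actions prohibitively. Then $\mathcal{SP}$ can have $j$ chosen exactly when $v\cdot\sigma>0$. If $\pi'$ is the next public belief,
$$2c\kappa\eta'\le\tfrac12\int|v\cdot\sigma|\,d\mu=v\cdot\psi_j=|\pi\psi_j|\;D\cdot([\pi\psi_j]-\pi)\le C\,E|\pi'-\pi| .$$
So the belief's expected squared Euclidean increment is at least some $\zeta>0$, independent of $\pi$ and $\delta$.

Use these transfers until the first date $T$ with $\underline L(\pi_T)<\eta$, and then impose a best action forever. The expected squared increments of a belief martingale sum to at most one, so $ET\le1/\zeta$. Hence $W_\delta\le(1-\delta)C/\zeta+\eta$. As $\eta$ was arbitrary, the claim follows. $\square$

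**Claim A.6 (Success)** *If $\Gamma>0$ and the $\mu^\theta$ are linearly independent, then $\mathcal{SP}$ learns at all $\delta$ near one.*

*Proof:* By Claim A.5, for all $\delta$ near one,
$$\xi=\frac{c\Gamma}{4C}-(1-\delta)C-\sup_\pi W_\delta(\pi)>0 .$$
Let $\underline L(\pi)=L_a(\pi)>0$. By the definition of $\Gamma$, there are $b\ne a$ and $\sigma_0\in\Sigma$ with $g_{ab}([\pi\sigma_0])>\Gamma/2$.

At any belief $\pi'$, set $t_b-t_a=L(b,a)-\Gamma/2$ and tax all other actions prohibitively. By (A-3), $\mathcal{SP}$ can have $b$ chosen exactly when $g_{ab}([\pi'\sigma])>\Gamma/2$. For $\pi'$ near $\pi$, this event contains a fixed neighborhood of $\sigma_0$. Its probability is thus at least some $p>0$.

The public belief $q$ after $b$ satisfies $g_{ab}(q)\ge\Gamma/2$. Hence $1-q(a)\ge\Gamma/(4C)$, and $L_a(q)\ge c\Gamma/(4C)$. The Bellman equation now gives $W_\delta(\pi')\le L_a(\pi')-p\xi$ for all $\pi'$ near $\pi$. Apply Lemma 1(b). $\square$

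Finally, each $\Gamma_a$ is Lipschitz in the losses. Adding a constant to all $L(b,a)$ with $b\ne a$ adds that constant to $\Gamma_a$, because beliefs in $R_a(\nu)$ put no weight on $a$. So $\{\Gamma_a=0\}$ is closed, and is null by Fubini's theorem. This proves the last assertion. $\square$

### A.4 Proof of Proposition 5

Write $\pm$ for $\pm1$, and $p^\theta$ for the chance of a dissent from action $0$ in state $\theta$. By (A-3), action $\pm$ is weakly preferred to $0$ exactly when
$$g_\pm(\rho):=2\rho(\pm)-6\rho(\mp)\ \ge\ \eta_\pm:=1-t_\pm+t_0 .$$

**Claim A.7 (Biased Dissent)** *If $\pi$ has full support and $\pi(+)/\pi(-)>2/3$, then every rule available to $\mathcal{SP}$ satisfies*
$$p^-\le\tfrac45p^++100\,p^0 .$$
*The same holds with $+$ and $-$ exchanged.*

*Proof:* We may assume that $p^0<1/100$. Kinds 3 and 4 each have chance $0.49$ in state $0$, so neither kind dissents almost surely.

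First, signals of kinds 1 and 2 strictly prefer $0$ to $-$. Any such signal has $\rho(+)/\rho(-)>1/3$, and so $g_-(\rho)<0$. Scale the likelihood vectors to have last entry one. Kinds 1 and 2 become $(1/2,z,1)$ and $(2,2z,1)$, while a signal $(4,z')$ becomes $(48/z',\,49/(2z'),\,1)$. Thus every kind 4 posterior is a proper mixture of $\rho$ and a belief on $\{-,0\}$, where $g_-\ge0$. It therefore has a strictly higher $g_-$ than $\rho$. If $-$ were weakly preferred to $0$ at $\rho$, all of kind 4 would dissent.

Second, $\eta_+>0$, because every kind 3 signal has $g_+>0$. Put
$$u=\frac{(2-\eta_+)\pi(+)}{2\eta_+\pi(0)},\qquad v=\frac{(6+\eta_+)\pi(-)}{2\eta_+\pi(0)}>0 .$$
Up to null sets, kind 1 dissents when $z<z_1=\max\{2u-v,0\}$, and kind 2 when $z<z_2=\max\{u-2v,0\}$. Thus $2z_2\le z_1$. Also $z_1<1$, since $p^0<1/100$.

These two kinds contribute $(z_1+2z_2)/100$ to $p^-$ and $(2z_1+z_2)/100$ to $p^+$. As $2z_2\le z_1$, the first amount is at most $4/5$ of the second. Kinds 3 and 4 contribute at most $2p^0$ to $p^-$, by Table 2. This proves the inequality, and its mirror image follows by symmetry. $\square$

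Suppose now that a herd on $0$ has positive probability in state $0$. Then so does some particular action sequence ending in zeros. Along its constant tail, let $p_n^\theta$ be the chance of dissent at the belief $\pi_n$. We know that $\sum_np_n^0<\infty$. By mutual absolute continuity, $s_n=p_n^++p_n^-$ tends to zero. It remains to show that $\sum_ns_n<\infty$.

Let $\lambda_n=\log(\pi_n(+)/\pi_n(-))$. By Bayes' rule,
$$\lambda_{n+1}-\lambda_n=\log\frac{1-p_n^+}{1-p_n^-}=p_n^--p_n^++O(s_n^2).$$
We show that for all large $n$,
$$|\lambda_{n+1}|\le|\lambda_n|-\tfrac1{10}s_n+2100\,p_n^0 .\tag{A-4}$$

If $\lambda_n\ge\log(3/2)$, then $\lambda_{n+1}>0$ for large $n$. Claim A.7 rearranges to $p_n^--p_n^+\le-\frac19s_n+\frac{1000}{9}p_n^0$, and (A-4) follows because $s_n\to0$. The case $\lambda_n\le-\log(3/2)$ is symmetric.

If $|\lambda_n|<\log(3/2)$, both inequalities of Claim A.7 hold. Adding them gives $s_n\le1000\,p_n^0$. Since $|\lambda_{n+1}-\lambda_n|\le2s_n$ for large $n$, (A-4) holds again.

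Summing (A-4) yields $\sum_ns_n<\infty$. The sequence therefore has positive probability in states $+$ and $-$, where the herd on $0$ is incorrect. The assertion about $\mathcal{EX}$ follows from $\delta^*<0.652$. $\square$

## References

AGHION, P., P. BOLTON, C. HARRIS, and B. JULLIEN (1991): "Optimal Learning by Experimentation," *Review of Economic Studies*, 58, 621–654. (The source of the notion of adequate learning, on which our definition of learning is modeled.)

ARIELI, I., and M. MUELLER-FRANK (2021): "A General Analysis of Sequential Social Learning," *Mathematics of Operations Research*, 46, 1235–1249.

BANERJEE, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

BIKHCHANDANI, S., D. HIRSHLEIFER, and I. WELCH (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

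BRANDL, F., W. HUANG, and A. JAIN (2026): "On the Inefficiency of Social Learning," arXiv:2602.08812.

CHEN, X. (2026): "Herding with Multiple States," arXiv:2611.13632.

COVER, T. M. (1969): "Hypothesis Testing with Finite Statistics," *Annals of Mathematical Statistics*, 40, 828–835.

EASLEY, D., and N. KIEFER (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

GROVES, T. (1973): "Incentives in Teams," *Econometrica*, 41, 617–631.

KARTIK, N., S. LEE, T. LIU, and D. RAPPOPORT (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92, 1033–1062.

SMITH, L., and P. SØRENSEN (1996): "Informational Herding as Experimentation Déjà Vu," MIT Department of Economics Working Paper 96-9.

——— (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

SMITH, L., P. N. SØRENSEN, and J. TIAN (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.
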